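\documentclass[a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.0in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bS}{\mathbb S}
\newcommand{\cC}{\mathcal C}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cV}{\mathcal V}
\newcommand{\cW}{\mathcal W}
\newcommand{\dt}{\partial_t}

\begin{document}
\title{A Short Proof of Duality for Volatility Calibration\\ by Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the duality theorem of Guo, Loeper and Wang for semi-martingale optimal transport with finitely many price constraints. We add a compactly supported function to the cost and take a supergradient of the resulting dual value. This supergradient is a positive measure, and two families of test functions show that it solves the primal problem. Duality and attainment follow together, without conjugates of integral functionals, finitely additive measures or compactness of sets of measures. We then deduce the formulation in terms of viscosity solutions.
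\end{abstract}

\section{Introduction}

A finite set of option prices does not determine a volatility model. Calibration by optimal transport selects, among the semi-martingales that reproduce the prices, one that minimises a convex cost of the drift and the covariance. \citet{GLW} developed this method for local-stochastic volatility models. It rests on their duality theorem (Theorem 3.6; we use the numbering of the arXiv version). The theorem states that the minimum is attained and equals a supremum over supersolutions of a Hamilton--Jacobi--Bellman (HJB) equation.

Dualities of this kind have mainly been proved in two ways. \citet{MT} and \citet{TT} work on path space, where they establish tightness, lower semi-continuity and convexity, and they reach the HJB equation by dynamic programming; see \citet{HL} for a recent extension. The other route starts from a PDE formulation in the manner of \citet{BB} and applies the Fenchel--Rockafellar theorem, as in \citet{HT}. This is the route of \citet{GLW}. They work with triples of bounded continuous functions on $[0,T]\times\R^d$, so they have to identify the cost as a conjugate functional on vector measures (their Lemma A.1) and to eliminate the functionals that are not measures (their Lemma A.2). The Fenchel--Rockafellar theorem also underlies the path-dependent theory of \citet{GL} and the recent work of \citet{CCLR}, which covers all price vectors when the characteristics are bounded and the payoffs are uniformly continuous.

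In this paper, we show that a different choice of perturbation makes both lemmas unnecessary. Let $\Theta(f)$ be the dual value when the cost $F$ is replaced by $F+f$, where $f$ is a continuous, compactly supported function of time, state \emph{and characteristics}. Since $\Theta$ is concave and nondecreasing, it has a supergradient at $0$ which is a positive measure $\pi$. The supergradient inequality, applied to the zero potential, bounds the cost of $\pi$ by the dual value. Applied to products $\zeta(t)g(x)$, it gives the Fokker--Planck equation. Applied to step functions of time, it gives the prices. Convexity of $F$ enters this construction once, through Jensen's inequality.

The ingredients have a long history. Measures on states and controls were put in duality with smooth solutions of HJB inequalities by \citet{VL} and, for diffusions, by \citet{FV}. Obtaining an optimiser as a subgradient of a perturbed value is the general scheme of \citet{Roc}, and \citet{Edw} proved the static Kantorovich duality directly from the Hahn--Banach theorem. Our contribution is an arrangement of these ideas in which the unbounded domain, the infinite values of the cost and the intermediate maturities need no separate theory.

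The duality for the PDE formulation is proved from textbook results alone. As in \citet{GLW}, the superposition principle of \citet{Tre} is used beforehand to identify the PDE formulation with the probabilistic one. It has no other role.

Section 2 fixes the notation. Section 3 states the formulations, proves the duality theorem and derives its viscosity form.

\section{Preliminaries}

Let $\Lambda=[0,T]\times\R^d$ and $U=\R^d\times\bS^d_+$, where $\bS^d_+$ is the cone of positive semidefinite matrices. For $u=(\alpha,\beta)\in U$ and a function $g$ of $x$, we write
\[
  Dg=(\nabla_x g,\tfrac12\nabla_x^2 g),\qquad
  u\cdot Dg=\alpha\cdot\nabla_x g+\tfrac12\operatorname{tr}(\beta\,\nabla_x^2 g).
\]
The data are a point $x_0\in\R^d$, payoffs $G_1,\dots,G_m\in C_b(\R^d)$, prices $c\in\R^m$ and maturities $\tau_1,\dots,\tau_m\in(0,T]$, the largest of which is $T$. Let $t_1<\dots<t_K=T$ be the distinct maturities, $t_0=0$ and $I_k=[t_{k-1},t_k)$. Given $\lambda\in\R^m$, put $\Gamma_k=\sum_{i:\,\tau_i=t_k}\lambda_iG_i$.

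Denote by $\mathcal P^1$ the set of laws $\bP$ on $C([0,T],\R^d)$ under which the canonical process $X$ is a semi-martingale with drift $\alpha^\bP_t\,dt$ and quadratic variation $\beta^\bP_t\,dt$, where $u^\bP=(\alpha^\bP,\beta^\bP)$ satisfies $\E^\bP\int_0^T|u^\bP_t|\,dt<\infty$.

We use the Hahn--Banach theorem in its algebraic form: if $\Theta$ is a real-valued concave function on a real vector space, there is a linear functional $\pi$ with $\Theta(f)\le\Theta(0)+\pi(f)$ for all $f$. We also use two elementary approximations. In both, $\chi_n\uparrow1$ are compactly supported cutoffs with values in $[0,1]$.
\begin{itemize}
\item[(a)] Let $\cT=\R+C_c^\infty(\R^d)$. Every $G\in C_b(\R^d)$ is a bounded pointwise limit of functions $g_n\in\cT$ with $g_n\ge G$. Take $g_n=\chi_n\tilde g_n+(1-\chi_n)\|G\|_\infty$, with $\chi_n,\tilde g_n$ smooth and $G\le\tilde g_n\le G+1/n$ on the support of $\chi_n$.
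\item[(b)] Let $E$ be a locally compact separable metric space. Every upper semi-continuous $\psi:E\to[-\infty,\infty)$ that is nonpositive outside a compact set is a decreasing limit of functions $f_n\in C_c(E)$. Take continuous $\psi_n\downarrow\psi$, let $\chi_1=1$ on that compact set, and put $f_n=\chi_1\psi_n^+-\chi_n\psi_n^-$.
\end{itemize}

\section{Main results}
\subsection{Formulations}

The cost $F:\Lambda\times U\to[0,+\infty]$ is lower semi-continuous. It is proper and convex in $u$, and it is coercive: $|u|^p\le C(1+F(t,x,u))$ for some constants $p>1$ and $C>0$. Strong convexity, which \citet{GLW} assume throughout, is needed only in Proposition \ref{prop:dual}(ii). The conjugate
\[
  F^*(t,x,q)=\sup_{u\in U}\{u\cdot q-F(t,x,u)\}
\]
is finite, and for bounded $q$ it is bounded above uniformly in $(t,x)$. We usually omit the arguments $(t,x)$.

\begin{remark}
Lower semi-continuity is understood jointly in $(t,x,u)$. This is less than the original proof uses: its Lemmas A.1 and A.2 treat $F^*$ as continuous in $(t,x)$, and then $F=F^{**}$ is a supremum of continuous functions. With no regularity in $x$ the theorem is false. For example, let $x_0=0$, $G=0$ and $c=0$, and let $F=\mathbf 1_{\{x=0\}}$ for $u=0$ and $F=+\infty$ for $u\ne0$. The primal value below is $T$. But \eqref{eq:ineq} forces $\phi(0,x)\ge0$ for $x\ne0$, hence for all $x$, and the dual value is $0$.
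\end{remark}

\begin{problem}\label{p1}
Find
\[
  \cV=\inf\ \E^\bP\int_0^TF(t,X_t,u_t^\bP)\,dt
\]
over all $\bP\in\mathcal P^1$ with $X_0=x_0$ a.s.\ and $\E^\bP G_i(X_{\tau_i})=c_i$ for $i=1,\dots,m$. Here $\inf\emptyset=+\infty$, and the problem is called \emph{admissible} if $\cV<\infty$.
\end{problem}

\begin{problem}[PDE formulation]\label{p2}
Writing $d\rho=\rho_t(dx)\,dt$, find
\[
  \cW=\inf\int_\Lambda F(t,x,u(t,x))\,d\rho
\]
over all weakly continuous curves $(\rho_t)_{t\in[0,T]}$ of probability measures and all $U$-valued $u\in L^1(d\rho)$ such that
\begin{align}
  \int g\,d\rho_t&=g(x_0)+\int_0^t\!\!\int u\cdot Dg\,d\rho_s\,ds,
     && t\in[0,T],\ g\in C_c^\infty(\R^d),\label{eq:fp}\\
  \int G_i\,d\rho_{\tau_i}&=c_i, && i=1,\dots,m.\label{eq:price}
\end{align}
\end{problem}

Equation \eqref{eq:fp} is the weak form of the Fokker--Planck equation with $\rho_0=\delta_{x_0}$. As $u$ is integrable, it extends to $g\in C_b^2(\R^d)$ by truncation and mollification. The next lemma is due to \citet{GLW}, and we recall their argument.

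\begin{lemma}\label{lem:equiv}
We have $\cV=\cW$.
\end{lemma}
\begin{proof}
Given $\bP$ as in Problem \ref{p1}, let $\rho_t$ be the law of $X_t$. Let $u(t,x)$ be the conditional expectation of $u_t^\bP$ given $(t,X_t)=(t,x)$ under $dt\otimes\bP$. It\^o's formula gives \eqref{eq:fp}, and by Jensen's inequality the cost does not increase.

Conversely, \citet[Theorem 2.5]{Tre} states the following. If a weakly continuous curve of probability measures solves \eqref{eq:fp} with a Borel $U$-valued $u\in L^1(d\rho)$, then the martingale problem for $g\mapsto u\cdot Dg$ has a solution $\bP$ with marginals $\rho_t$. This law belongs to $\mathcal P^1$, with $u^\bP_t=u(t,X_t)$, and it has the same prices and cost as $(\rho,u)$.
\end{proof}

The dual problem is to maximise $J(\phi,\lambda)=\lambda\cdot c-\phi(0,x_0)$ subject to
\begin{equation}\label{eq:ineq}
  \dt\phi+\sum_{i=1}^m\lambda_iG_i\delta_{\tau_i}+F^*(D\phi)\le0,\qquad\phi(T,\cdot)=0.
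\end{equation}
As in \citet[Definition 3.8]{GLW}, potentials are right-continuous in time and the atom at $T$ is counted. We read \eqref{eq:ineq} in an integrated form that also suits a discontinuous $F^*$.

\begin{definition}\label{def:feasible}
A pair $(\phi,\lambda)\in BV([0,T],C_b^2(\R^d))\times\R^m$ with $\phi(T,\cdot)=0$ is \emph{dual feasible} if
\begin{equation}\label{eq:int}
  \phi(t,x)-\phi(s,x)+\sum_{i:\,s<\tau_i\le t}\lambda_iG_i(x)+\int_s^th(r,x)\,dr\le0
  \qquad\text{for all }s<t\text{ and all }x,
\end{equation}
for some Borel function $h\ge F^*(D\phi)$ on $[0,T)\times\R^d$ that is continuous in $x$ and satisfies $\int_0^T\|h(r,\cdot)\|_\infty\,dr<\infty$.
\end{definition}

When $F^*$ is continuous, this is the distributional meaning of \eqref{eq:ineq}. Indeed, one can then take $h=\max\{F^*(D\phi),-N(t)\}$, where $N$ is the density of the absolutely continuous part of the variation of $t\mapsto\phi(t,\cdot)$.

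Maximising over $\phi$ first leads to the HJB equation
\begin{equation}\label{eq:hjb}
  \dt\phi+\sum_{i=1}^m\lambda_iG_i\delta_{\tau_i}+F^*(D\phi)=0,\qquad\phi(T,\cdot)=0.
\end{equation}
The following consequence of the duality theorem corresponds to \citet[Proposition 3.5]{GLW}. Section \ref{sec:visc} contains the definitions and the proof.

\begin{proposition}[Dual formulation]\label{prop:dual}
\emph{(i)} For every $\lambda$, equation \eqref{eq:hjb} has a largest viscosity subsolution $\phi_\lambda$, and
\begin{equation}\label{eq:viscdual}
  \cV=\sup_{\lambda\in\R^m}\{\lambda\cdot c-\phi_\lambda(0,x_0)\}.
\end{equation}
If \eqref{eq:hjb} has a bounded viscosity solution and satisfies the comparison principle, then that solution is $\phi_\lambda$.

\emph{(ii)} Suppose that $\cV<\infty$ and that, for some $\kappa>0$, we have $F(u')\ge F(u)+q\cdot(u'-u)+\kappa|u'-u|^2$ whenever $q\in\partial F(u)$. If $(\rho,u)$ solves Problem \ref{p2} and $(\phi,\lambda)$ is dual feasible, then
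\begin{equation}\label{eq:gap}
  \kappa\int_\Lambda|u-\nabla F^*(D\phi)|^2\,d\rho\le\cV-J(\phi,\lambda).
\end{equation}
In particular, if $\lambda^*$ attains \eqref{eq:viscdual} and $(\phi_{\lambda^*},\lambda^*)$ is dual feasible, then $u=\nabla F^*(D\phi_{\lambda^*})$ holds $d\rho$-a.e.
\end{proposition}

\citet[Remarks 3.9 and 3.10]{GLW} take the comparison principle between maturities as known. We do not prove it, and \eqref{eq:viscdual} holds without it. Their derivation of the formula for $u$ uses $\phi_{\lambda^*}$ as a dual feasible potential, which is the condition made explicit in (ii). Without that regularity, \eqref{eq:gap} still gives $u$ as an $L^2(d\rho)$ limit along every maximising sequence; compare \citet[Theorem 3.1(ii)]{GL}.

\subsection{Duality}

Let $\cC$ be the convex cone of pairs $(\phi,\lambda)$ such that $\phi$ agrees on each $I_k\times\R^d$ with a function in $C_b^\infty(\bar I_k\times\R^d)$, and
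\[
  \phi(T,\cdot)=0,\qquad\phi(t_k^-,\cdot)\ge\phi(t_k,\cdot)+\Gamma_k,\quad k=1,\dots,K.
\]
Let $E$ be the disjoint union of the sets $\bar I_k\times\R^d\times U$. It is locally compact, and for $(\phi,\lambda)\in\cC$ the function
\[
  A\phi(t,x,u)=\dt\phi(t,x)+u\cdot D\phi(t,x)
\]
is continuous on $E$. If $A\phi\le F$, then $(\phi,\lambda)$ is dual feasible, with $h=-\dt\phi$ between maturities.

\begin{theorem}\label{thm:dual}
We have, in $[0,+\infty]$,
\[
  \cV=\sup\{\lambda\cdot c-\phi(0,x_0):(\phi,\lambda)\text{ dual feasible}\}.
\]
The supremum is unchanged if it is restricted to $(\phi,\lambda)\in\cC$ with $A\phi\le F$. If Problem \ref{p1} is admissible, then Problem \ref{p2} has a minimiser.
\end{theorem}

\begin{proof}
By Lemma \ref{lem:equiv}, we may replace $\cV$ by $\cW$.

\medskip\noindent\textbf{Step 1. Weak duality.}
Let $(\rho,u)$ be as in Problem \ref{p2} and let $(\phi,\lambda)$ be dual feasible. Write $\phi_t=\phi(t,\cdot)$. Take a partition of $[0,T]$ that contains the maturities, and denote by $(\underline r,\overline r]$ its interval containing $r$. For consecutive points $s<t$, equation \eqref{eq:fp} gives
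\[
  \int\phi_t\,d\rho_t-\int\phi_s\,d\rho_s
  =\int(\phi_t-\phi_s)\,d\rho_t+\int_s^t\!\!\int u\cdot D\phi_s\,d\rho_r\,dr.
\]
Summing, and using \eqref{eq:int} and \eqref{eq:price}, we obtain
\[
  J(\phi,\lambda)\le\int_0^T\Big(\int u\cdot D\phi_{\underline r}\,d\rho_r-\int h(r,\cdot)\,d\rho_{\overline r}\Big)dr.
\]
The map $r\mapsto\phi_r\in C_b^2$ is bounded and has at most countably many discontinuities, and $\rho$ is weakly continuous. As the mesh tends to zero, dominated convergence and $h\ge F^*(D\phi)$ yield
\begin{equation}\label{eq:weak}
  J(\phi,\lambda)\le\int_\Lambda\big(u\cdot D\phi-F^*(D\phi)\big)\,d\rho\le\int_\Lambda F(u)\,d\rho.
\end{equation}

Now define, for $f\in C_c(E)$,
\[
  \Theta(f)=\sup\{J(\phi,\lambda):(\phi,\lambda)\in\cC,\ A\phi\le F+f\text{ on }E\}.
\]
By $F\ge0$ and \eqref{eq:weak}, we have $0\le\Theta(0)\le\sup J\le\cW$, where the supremum is over dual feasible pairs. It therefore suffices to assume $\Theta(0)<\infty$ and to construct a pair for Problem \ref{p2} whose cost is at most $\Theta(0)$.

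\medskip\noindent\textbf{Step 2. A supergradient of $\Theta$ is a measure.}
The function $\Theta$ is concave, because $\cC$ is convex and $J$ and $A$ are linear. For $\zeta\in C^\infty([0,T])$, adding $\int_t^T\zeta$ to $\phi$ subtracts $\zeta$ from $A\phi$ and $\int_0^T\zeta$ from $J$. Hence
\begin{equation}\label{eq:shift}
  f\le f'+\zeta\quad\Longrightarrow\quad\Theta(f)\le\Theta(f')+\int_0^T\zeta\,dt.
\end{equation}
Taking $\zeta$ constant shows that $\Theta$ is finite everywhere. By the Hahn--Banach theorem, there is a linear functional $\pi$ on $C_c(E)$ such that
\[
  \Theta(f)\le\Theta(0)+\pi(f)\qquad\text{for all }f\in C_c(E).
\]
If $f\le\zeta$, then \eqref{eq:shift} gives $\pi(f)\le\Theta(0)-\Theta(-f)\le\int_0^T\zeta\,dt$. The case $\zeta=0$ shows that $\pi$ is positive, so it is a Radon measure by the Riesz theorem. The case $\zeta\ge0$ shows that its time marginal is at most Lebesgue measure. Thus $\pi$ is finite and charges no time slice, and we may regard it as a measure on $\Lambda\times U$.

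\medskip\noindent\textbf{Step 3. The cost.}
Let $(\phi,\lambda)\in\cC$ be such that $A\phi=0$ for large $|x|$. The function $A\phi-F$ is upper semi-continuous. It is nonpositive outside a compact set, because $F$ is nonnegative and coercive. By (b), there are $f_n\in C_c(E)$ with $f_n\downarrow A\phi-F$. Then $J(\phi,\lambda)\le\Theta(f_n)\le\Theta(0)+\pi(f_n)$, and monotone convergence gives
\[
  J(\phi,\lambda)\le\Theta(0)+\int(A\phi-F)\,d\pi.
\]
For $(\phi,\lambda)=(0,0)$, this reads
\begin{equation}\label{eq:cost}
  \int F\,d\pi\le\Theta(0).
\end{equation}
In particular, $|u|$ is $\pi$-integrable, by coercivity. Replacing $(\phi,\lambda)$ by $(n\phi,n\lambda)$, dividing by $n$ and letting $n\to\infty$, we also get
\begin{equation}\label{eq:test}
  \lambda\cdot c-\phi(0,x_0)\le\int A\phi\,d\pi.
\end{equation}

\medskip\noindent\textbf{Step 4. The Fokker--Planck equation.}
For $g\in\cT$, define
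\[
  \ell_t(g)=g(x_0)+\int_{[0,t]\times\R^d\times U}u\cdot Dg\,d\pi.
\]
This is continuous in $t$, since $\pi$ charges no time slice. Let $g\in C_c^\infty(\R^d)$ and $\zeta\in C^\infty([0,T])$. Apply \eqref{eq:test} to $\phi=\pm g(x)\int_t^T\zeta$ and $\lambda=0$. By Fubini's theorem,
\begin{equation}\label{eq:marg}
  \int\zeta(t)g(x)\,d\pi=\int_0^T\zeta(t)\,\ell_t(g)\,dt.
\end{equation}
Hence $g\ge0$ implies $\ell_t(g)\ge0$ for every $t$, so $\ell_t$ is represented on $C_c^\infty(\R^d)$ by a positive measure $\rho_t$. Take $g=\chi(\cdot/R)$, where $\chi\in C_c^\infty$ is radially nonincreasing and $\chi(0)=1$. As $R\to\infty$, we have $g\uparrow1$ and $\|Dg\|_\infty\to0$, so $\rho_t(\R^d)=1$. It follows that $\ell_t(g)=\int g\,d\rho_t$ for all $g\in\cT$, and that $t\mapsto\rho_t$ is weakly continuous.

By \eqref{eq:marg}, the $(t,x)$-marginal of $\pi$ is $d\rho$. Let $\bar u(t,x)\in U$ be the conditional expectation of $u$ given $(t,x)$ under $\pi$. Then $\bar u\in L^1(d\rho)$, and the definition of $\ell_t$ is exactly \eqref{eq:fp} for $(\rho,\bar u)$. By Jensen's inequality and \eqref{eq:cost},
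\[
  \int_\Lambda F(\bar u)\,d\rho\le\int F\,d\pi\le\Theta(0).
\]

\medskip\noindent\textbf{Step 5. The prices.}
Fix $i$ and a sign, and let $e_i$ be the $i$-th unit vector of $\R^m$. If $g\in\cT$ and $g\ge\pm G_i$, then $(g\mathbf 1_{\{t<\tau_i\}},\pm e_i)\in\cC$, and \eqref{eq:test} reads
\[
  \pm c_i\le\ell_{\tau_i}(g)=\int g\,d\rho_{\tau_i}.
\]
By (a), $\pm c_i\le\pm\int G_i\,d\rho_{\tau_i}$ for both signs, which is \eqref{eq:price}. Thus $(\rho,\bar u)$ is the required pair.
\end{proof}

\subsection{Viscosity solutions}\label{sec:visc}

Theorem \ref{thm:dual} already supplies piecewise smooth potentials, so no viscosity solution has to be smoothed. It is enough to run Perron's method \citep[Section 4]{CIL} among these potentials.

\begin{definition}[Viscosity solution]
A function $w:\Lambda\to[-\infty,\infty)$, bounded above and with $w(T,\cdot)=0$, is a \emph{viscosity subsolution} of \eqref{eq:hjb} if the following hold on each strip $I_k\times\R^d$:
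\begin{itemize}
\item $w$ is upper semi-continuous;
\item $\dt\xi+F^*(D\xi)\ge0$ at every point where $w-\xi$ has a finite local maximum relative to the strip, for every smooth $\xi$;
\item $\limsup_{t\uparrow t_k,\,y\to x}w(t,y)\le w(t_k,x)+\Gamma_k(x)$ for every $x$.
\end{itemize}
Supersolutions are defined symmetrically, and a solution is both. The \emph{comparison principle} is the statement that every bounded subsolution lies below every bounded supersolution.
\end{definition}

Note that $F^*$ is upper semi-continuous. Indeed, along a convergent sequence on which $F^*$ is bounded below, coercivity keeps the maximisers bounded, and $F$ is lower semi-continuous.

\begin{proof}[Proof of Proposition \ref{prop:dual}]
Let $\cS_\lambda=\{\phi:(\phi,\lambda)\in\cC,\ A\phi\le F\}$. This set contains the step function $\sum_{j:\,t_j>t}\|\Gamma_j\|_\infty$. Define $\phi_\lambda$ as its pointwise infimum. Then \eqref{eq:viscdual} follows from Theorem \ref{thm:dual}. Moreover, $\phi_\lambda$ is bounded above, vanishes at $T$ and is upper semi-continuous on each strip. We show that it is the largest subsolution.

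\medskip\noindent\textbf{Step 1. Every subsolution $w$ lies below every $\phi\in\cS_\lambda$.}
For large $M$, the function $\theta=(1+|x|^2)^{1/2}+M(1+T-t)$ satisfies $\theta\ge\phi$ and $A\theta\le F-1$. For $0<\varepsilon<1$, the function $\xi=(1-\varepsilon)\phi+\varepsilon\theta$ therefore satisfies $\xi\ge\phi$ and $\dt\xi+F^*(D\xi)\le-\varepsilon$. Suppose that $w(t_k,\cdot)\le\phi(t_k,\cdot)$. Then $w-\xi$ has nonpositive upper limits as $t\uparrow t_k$, and it tends to $-\infty$ as $|x|\to\infty$. A positive supremum over $I_k\times\R^d$ would thus be attained, contradicting the subsolution inequality. Letting $\varepsilon\to0$ gives $w\le\phi$ on this strip, and backward induction on $k$ proves the claim.

\medskip\noindent\textbf{Step 2. The condition at $t_k$.}
Let $\phi\in\cS_\lambda$ and $g\in\cT$ with $g\ge\Gamma_k$. For $t<t_k$, replace $\phi$ by
\[
  \phi(t_k,x)+g(x)+M(t_k-t)+\sum_{j:\,t<t_j<t_k}\|\Gamma_j\|_\infty.
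\]
For large $M$, the new function is in $\cS_\lambda$. Hence the upper limit of $\phi_\lambda$ at $(t_k^-,x)$ is at most $\phi(t_k,x)+g(x)$. Now take the infimum over $\phi$ and $g$, using (a).

\medskip\noindent\textbf{Step 3. The subsolution inequality.}
We use a regularised minimum, the mirror image of the regularised maximum of pluripotential theory \citep[Chapter I, \S5]{Dem}. For an even mollifier $\eta_\delta$ supported in $[-\delta,\delta]$, put
\[
  a\wedge_\delta b=\int\min(a+r,b)\,\eta_\delta(r)\,dr.
\]
This function is smooth, concave and nondecreasing, and it commutes with adding a constant to both arguments. It lies between $\min(a,b)-\delta$ and $\min(a,b)$, and it equals $\min(a,b)$ when $|a-b|\ge\delta$. By the chain rule and $\beta\ge0$, the function $A(\phi\wedge_\delta\psi)$ is at most a convex combination of $A\phi$ and $A\psi$. So if $\phi,\psi\in\cS_\lambda$, then $(\phi\wedge_\delta\psi+\delta)\mathbf 1_{\{t<T\}}\in\cS_\lambda$. Consequently, a minimum of finitely many elements of $\cS_\lambda$ is a uniform limit of elements of $\cS_\lambda$.

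Suppose that $\phi_\lambda-\xi$ has a local maximum equal to $0$ at $z\in I_k\times\R^d$, and that $\dt\xi+F^*(D\xi)<0$ at $z$. Add $|\cdot-z|^4$ to $\xi$. As $F^*$ is upper semi-continuous, there are a compact ball $B$ about $z$ and $\delta>0$ such that $A\xi\le F$ over $B$ and $\phi_\lambda<\xi-2\delta$ on $\partial B$. Here $B$ and $\partial B$ are taken relative to the strip. By compactness of $\partial B$ and the previous paragraph, some $\phi\in\cS_\lambda$ satisfies $\phi<\xi-2\delta$ on $\partial B$. Replace $\phi$ by $\phi\wedge_\delta(\xi-\delta)$ in $B$. This changes nothing near $\partial B$ and can only lower $\phi(t_{k-1},\cdot)$, so the result is in $\cS_\lambda$. Its value at $z$ is at most $\phi_\lambda(z)-\delta$, a contradiction.

\medskip
Thus $\phi_\lambda$ is the largest subsolution. If $w$ is a bounded solution, then $w\le\phi_\lambda$, so $\phi_\lambda$ is bounded, and the comparison principle gives $\phi_\lambda\le w$. This proves (i).

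For (ii), we use strong convexity as \citet{GLW} do. The supremum defining $F^*(q)$ has the unique maximiser $\tilde u=\nabla F^*(q)$, and $q\in\partial F(\tilde u)$. Therefore
\[
  \kappa|u-\tilde u|^2\le F(u)-F(\tilde u)-q\cdot(u-\tilde u)=F(u)+F^*(q)-u\cdot q.
\]
Take $q=D\phi$ and integrate against $d\rho$. The first inequality of \eqref{eq:weak} then gives \eqref{eq:gap}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Benamou and Brenier(2000)]{BB}
Benamou, J.-D. and Brenier, Y. (2000). A computational fluid mechanics solution to the Monge--Kantorovich mass transfer problem. \emph{Numer. Math.}, 84, 375--393.

\bibitem[Chassagneux et~al.(2026)]{CCLR}
Chassagneux, J.-F., Cr\'epey, S., Loeper, G. and Ruelland, J. (2026). Well-posedness of semimartingale optimal transport with partial marginal constraints for model calibration. arXiv:2611.17902.

\bibitem[Crandall et~al.(1992)]{CIL}
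Crandall, M.~G., Ishii, H. and Lions, P.-L. (1992). User's guide to viscosity solutions of second order partial differential equations. \emph{Bull. Amer. Math. Soc.}, 27, 1--67.

\bibitem[Demailly(2012)]{Dem}
Demailly, J.-P. (2012). \emph{Complex Analytic and Differential Geometry}. Online book, Institut Fourier, Grenoble.

\bibitem[Edwards(2010)]{Edw}
Edwards, D.~A. (2010). A simple proof in Monge--Kantorovich duality theory. \emph{Studia Math.}, 200, 67--77.

\bibitem[Fleming and Vermes(1989)]{FV}
Fleming, W.~H. and Vermes, D. (1989). Convex duality approach to the optimal control of diffusions. \emph{SIAM J. Control Optim.}, 27, 1136--1155.

\bibitem[Guo and Loeper(2021)]{GL}
Guo, I. and Loeper, G. (2021). Path dependent optimal transport and model calibration on exotic derivatives. \emph{Ann. Appl. Probab.}, 31, 1232--1263. arXiv:1812.03526.

\bibitem[Guo et~al.(2022)]{GLW}
Guo, I., Loeper, G. and Wang, S. (2022). Calibration of local-stochastic volatility models by optimal transport. \emph{Math. Finance}, 32, 46--77. arXiv:1906.06478.

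\bibitem[Hou and Liu(2026)]{HL}
Hou, B. and Liu, Z. (2026). Semimartingale optimal transport with jumps: a general framework and equivalent formulations. arXiv:2606.27078.

\bibitem[Huesmann and Trevisan(2019)]{HT}
Huesmann, M. and Trevisan, D. (2019). A Benamou--Brenier formulation of martingale optimal transport. \emph{Bernoulli}, 25, 2729--2757.

\bibitem[Mikami and Thieullen(2006)]{MT}
Mikami, T. and Thieullen, M. (2006). Duality theorem for the stochastic optimal control problem. \emph{Stochastic Process. Appl.}, 116, 1815--1835.

\bibitem[Rockafellar(1974)]{Roc}
Rockafellar, R.~T. (1974). \emph{Conjugate Duality and Optimization}. SIAM, Philadelphia.

\bibitem[Tan and Touzi(2013)]{TT}
Tan, X. and Touzi, N. (2013). Optimal transportation under controlled stochastic dynamics. \emph{Ann. Probab.}, 41, 3201--3240.

\bibitem[Trevisan(2016)]{Tre}
Trevisan, D. (2016). Well-posedness of multidimensional diffusion processes with weakly differentiable coefficients. \emph{Electron. J. Probab.}, 21, no.~22, 1--41.

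\bibitem[Vinter and Lewis(1978)]{VL}
Vinter, R.~B. and Lewis, R.~M. (1978). The equivalence of strong and weak formulations for certain problems in optimal control. \emph{SIAM J. Control Optim.}, 16, 546--570.

\end{thebibliography}
\end{document}
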